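\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Randomized Max-Vertex-Coverage Interdiction:\\
An Elementary Proof by Base Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Randomized Max-Vertex-Coverage Interdiction (RMVCI), a leader protects a
random set of vertices, and a follower who knows the distribution attacks a set
of vertices so as to cover as much edge weight as possible. Each player is
constrained by a matroid. Wang and Wang gave a polynomial-time
$2$-approximation algorithm for the leader. Their proof relies on Cunningham's
separation algorithm, the equivalence of separation and optimization, and an
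oracle algorithm for convex decomposition.

We prove the same theorem without any of these three results. The algorithm
solves a small matrix game, lets one player exchange one element in each base
it is using, and repeats. A single inequality shows both that this process
stops quickly and that it stops at an exact equilibrium. The proof needs only
the matroid axioms and linear programming with explicitly listed constraints.
\end{abstract}

\section{Introduction}

Interdiction problems ask how a defender should spend limited resources when an
attacker will react in the most damaging way; see the survey of Smith and
Song~\cite{SS20}. A defender who may randomize can often do better, but must
then choose a distribution over exponentially many actions. If the attacker
also has exponentially many actions, the resulting linear program is
exponentially large in both dimensions.

The usual remedy is polyhedral. One passes from distributions to their
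marginals, optimizes the marginals with a separation oracle, and then
reconstructs a distribution. Wang and Wang~\cite{WW26} follow this route for the
problem considered here. We show that for matroids one can work with the
distributions themselves and improve them by local exchanges.

\subsection{The problem and our results}

An instance of \emph{Randomized Max-Vertex-Coverage Interdiction} (RMVCI)
consists of an edge-weighted graph on $n$ vertices and two matroids on its vertex
set. The leader announces a distribution over independent sets $S$ of the first
matroid. The follower then picks an independent set $A$ of the second, and earns
the expected weight of the edges that meet $A\setminus S$. The main theorem
of~\cite{WW26} (Theorem~2 there) says that a $2$-approximate leader strategy
supported on at most $n+1$ sets can be found in polynomial time.

The factor $2$ comes from a short observation of~\cite{WW26}, which we keep:
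replacing coverage by the sum of weighted degrees counts each covered edge once
or twice. The substance of the theorem is that the resulting surrogate problem
can be solved \emph{exactly}. For this step, \cite{WW26} combines the greedy
algorithm with three substantial results:
\begin{enumerate}
\item[(a)] Cunningham's algorithm for separating over a matroid
polytope~\cite{Cun84};
\item[(b)] the equivalence of separation and optimization for rational
polyhedra~\cite{GLS88};
\item[(c)] the algorithm that writes a point of a polytope, given by an oracle,
as a convex combination of vertices~\cite[Theorem~6.5.11]{GLS88}.
\end{enumerate}

\paragraph{Our contributions.}
\begin{itemize}
\item We replace (a)--(c) by one short local-search argument, applied once for
each player. The only algorithmic result we quote is that an explicit linear
program can be solved in polynomial time, which is the most basic special case
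of~(b). Matroid polytopes, separation oracles and the recovery of a distribution
from marginals do not occur.
\item We obtain the theorem at full strength. The matroids are arbitrary and
given by independence oracles, the weights are encoded in binary, the algorithm
is deterministic, and the ratio is exactly~$2$. The support has size at
most~$n$.
\end{itemize}
The gain is in the simplicity of the proof; we do not claim a better running
time.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation. Section~\ref{sec:framework} solves
games between two matroids by base exchanges. Section~\ref{sec:leader} deduces
the $2$-approximation, and Section~\ref{sec:discussion} concludes.

\subsection{Related work}

The closest work is~\cite{WW26}, which is the source of the problem, the theorem
and the surrogate. That paper also gives a $4/3$-approximation for the follower.
This separate result is not needed for the leader's problem, and we do not
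revisit it.

\paragraph{Games over matroids.}
The polynomial solvability asserted in Proposition~\ref{prop:game} is known.
Gupta, Goemans and Jaillet~\cite{GGJ16} explain how the ellipsoid method solves
bilinear games over such polytopes, and they develop learning algorithms for
approximate equilibria. Kawase and Sumita~\cite{KS18} use (a)--(c) to find
optimal randomized strategies for robust optimization over a matroid, and
Xu~\cite{Xu16} proves that solving a zero-sum security game is equivalent to
computing the defender's best response. What we contribute is the elementary
proof, which we have not seen elsewhere.

\paragraph{Restricted games and local search.}
The individual ideas in that proof are classical. Solving a sequence of
restricted games is the principle of the double oracle method~\cite{MGB03}, and
reoptimizing over a short list of vertices is that of simplicial
decomposition~\cite{Hoh77}. The double oracle method adds a best response in each
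round, and on some classes of games it needs exponentially many
rounds~\cite{ZS24}. We add all single exchanges of the bases in use instead.
Cunningham's algorithm~\cite{Cun84} also modifies a convex combination of
independent sets by exchanges. It selects them along augmenting paths, whereas we
leave the selection to a linear program. Lemma~\ref{lem:exchange} is a standard
consequence of Brualdi's exchange theorem~\cite{Bru69}; we prove it directly. Our
bound on the number of rounds is a geometric improvement argument of the kind
described in~\cite{AMO93}.

\section{Preliminaries and problem formulation}\label{sec:model}

Let $V=\{1,\ldots,n\}$. For $T\subseteq V$ and $c\in\mathbb R^V$, we write
$\chi^T$ for the incidence vector of $T$ and $c(T)=\sum_{v\in T}c_v$. The set of
probability distributions on a finite family $\mathcal S$ is
$\Delta(\mathcal S)$.

\paragraph{Matroid.}
A matroid on $V$ is a nonempty family of \emph{independent} sets that is closed
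under taking subsets and has the \emph{augmentation property}: if $I,J$ are
independent and $|I|<|J|$, then $I+e$ is independent for some
$e\in J\setminus I$. Its maximal independent sets are its \emph{bases}. By
augmentation, all bases have the same size, and any independent set can be
completed to a base with elements of any given base. For a base $B$, let
\[
N(B)=\{B' : B'\text{ is a base and } |B'\setminus B|\le 1\}.
\]
Then $B\in N(B)$ and $|N(B)|\le n^2$. With an independence oracle, we can find a
base and list $N(B)$ in polynomial time.

\paragraph{Linear programming.}
We use strong duality and the following standard fact~\cite{Sch86}. If an
explicitly given rational linear program has a finite optimum and its feasible
region contains no line, then an optimal vertex can be computed in polynomial
time. An interior-point method suffices for this.

\paragraph{RMVCI problem under matroid constraints.}
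Let $G=(V,E)$ have nonnegative rational edge weights $w_e$. After scaling, we may
assume that they are integers. For $T\subseteq V$, the \emph{coverage} $w(T)$ is
the total weight of the edges with at least one end in $T$. The leader and the
follower have matroids $(V,\mathcal I_l)$ and $(V,\mathcal I_f)$, given by
independence oracles, with families of bases $\mathcal B_l$ and $\mathcal B_f$.
The leader seeks $\pi\in\Delta(\mathcal I_l)$ minimizing
\[
\Theta(\pi)=\max_{A\in\mathcal I_f}\ \sum_{S\in\mathcal I_l}\pi(S)\,w(A\setminus S).
\]

\section{An Exchange Framework for Matroid Games}\label{sec:framework}

In this section the leader picks $S\subseteq V$, the follower picks
$A\subseteq V$, and the leader pays $u(S,A)\in\{0,1,\ldots,D\}$. Here $D\ge1$ is
an integer given in binary. We assume that $u$ is computable in polynomial time,
and that it is affine in each of $\chi^S$ and $\chi^A$ when the other is fixed.
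We extend $u$ to distributions by taking expectations over independent draws.

For nonempty families $\mathcal S\subseteq\mathcal B_l$ and
$\mathcal A\subseteq\mathcal B_f$, let $\Gamma(\mathcal S,\mathcal A)$ be the game
restricted to them. A \emph{solution} of this game is a triple
$(\pi,\rho,t)\in\Delta(\mathcal S)\times\Delta(\mathcal A)\times\mathbb Q$ such
that
\begin{equation}\label{eq:eq}
u(\pi,A)\le t\le u(S,\rho)\qquad\forall S\in\mathcal S,\ \forall A\in\mathcal A,
\end{equation}
the supports of $\pi$ and $\rho$ have size at most $n$, and $t$ has denominator
at most $K:=(n+1)!\,D^{n+1}$. Note that \eqref{eq:eq} forces $0\le t\le D$. Our
aim is to solve $\Gamma(\mathcal B_l,\mathcal B_f)$.

\subsection{Two standard facts}

\begin{lemma}\label{lem:explicit}
If $\mathcal S$ and $\mathcal A$ are given as lists, then a solution of
$\Gamma(\mathcal S,\mathcal A)$ can be computed in polynomial time.
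\end{lemma}

\begin{proof}
Take optimal vertices $(\pi,t)$ and $(\rho,t)$ of the dual pair of linear
programs
\[
\min\{t:\pi\in\Delta(\mathcal S),\ u(\pi,A)\le t\ \ \forall A\in\mathcal A\}
=\max\{t:\rho\in\Delta(\mathcal A),\ u(S,\rho)\ge t\ \ \forall S\in\mathcal S\}.
\]
They satisfy \eqref{eq:eq}. The incidence vectors of bases lie in a hyperplane of
$\mathbb R^n$. So if $|\supp\pi|>n$, there is $\lambda\ne0$, supported on
$\supp\pi$, with $\sum_S\lambda_S=0$ and $\sum_S\lambda_S\chi^S=0$. Since $u$ is
affine in $\chi^S$, both points $(\pi\pm\varepsilon\lambda,t)$ are feasible for
small $\varepsilon>0$, which is impossible at a vertex. The same argument applies
to $\rho$. Finally, $t$ and the nonzero entries of $\pi$ solve a nonsingular
integer system of order at most $n+1$ whose coefficients have absolute value at
most $D$. By Cramer's rule, $t$ has denominator at most $K$.
\end{proof}

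The second fact says that one exchange gains at least a $1/n$ fraction of what
any base could gain.

\begin{lemma}\label{lem:exchange}
For all bases $B,B^*$ of a matroid on $V$ and all $c\in\mathbb R^V$, some
$B'\in N(B)$ satisfies
\[
c(B')\le\Bigl(1-\frac1n\Bigr)c(B)+\frac1n\,c(B^*).
\]
\end{lemma}

\begin{proof}
If $c(B)\le c(B^*)$, take $B'=B$. Otherwise, list $B=\{b_1,\ldots,b_r\}$ and
$B^*=\{b^*_1,\ldots,b^*_r\}$ in nondecreasing order of cost, and choose $k$ with
$c_{b_k}-c_{b^*_k}\ge (c(B)-c(B^*))/n>0$. Augment $\{b_1,\ldots,b_{k-1}\}$ by a
new element $e\in\{b^*_1,\ldots,b^*_k\}$. Since $c_e\le c_{b^*_k}<c_{b_k}$, we
have $e\notin B$. Completing the augmented set from $B$ gives a base
$B'=B+e-b_j$ with $j\ge k$, and
$c(B)-c(B')=c_{b_j}-c_e\ge c_{b_k}-c_{b^*_k}$.
\end{proof}

\subsection{The exchange algorithm}

Fix a nonempty family $\mathcal A\subseteq\mathcal B_f$, not necessarily listed.
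Suppose that a subroutine solves $\Gamma(\mathcal S,\mathcal A)$ whenever
$\mathcal S$ is a list. Let $\mathcal S_0$ consist of any one base in
$\mathcal B_l$, and perform the following steps for $i=0,1,2,\ldots$
\begin{enumerate}
\item Compute a solution $(\pi_i,\rho_i,t_i)$ of $\Gamma(\mathcal S_i,\mathcal A)$.
\item If $i\ge1$ and $t_i\ge t_{i-1}$, return this solution.
\item Otherwise, set $\mathcal S_{i+1}=\bigcup_{B\in\supp\pi_i}N(B)$.
\end{enumerate}
Each list $\mathcal S_i$ has at most $n^3$ members.

\begin{lemma}\label{lem:search}
The algorithm returns a solution of $\Gamma(\mathcal B_l,\mathcal A)$ after
$O(n^2\log(2nD))$ rounds.
\end{lemma}

\begin{proof}
Let $i\ge1$ and $B^*\in\mathcal B_l$. Up to an additive constant,
$u(\cdot,\rho_i)$ is a cost function $c(\cdot)$ as in Lemma~\ref{lem:exchange}.
For each $B\in\supp\pi_{i-1}$, it is at least $t_i$ on all of
$N(B)\subseteq\mathcal S_i$. Hence
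$t_i\le(1-\frac1n)u(B,\rho_i)+\frac1n u(B^*,\rho_i)$. Average over
$B\sim\pi_{i-1}$ and use $u(\pi_{i-1},\rho_i)\le t_{i-1}$, which follows
from~\eqref{eq:eq}. This gives
\begin{equation}\label{eq:key}
t_i\le\Bigl(1-\frac1n\Bigr)t_{i-1}+\frac1n\,u(B^*,\rho_i)
\qquad\forall B^*\in\mathcal B_l.
\end{equation}

If the algorithm stops in round $i$, then $t_{i-1}\le t_i$, so \eqref{eq:key}
yields $t_i\le u(B^*,\rho_i)$ for every $B^*\in\mathcal B_l$. Thus
$(\pi_i,\rho_i,t_i)$ is a solution of $\Gamma(\mathcal B_l,\mathcal A)$.

To count the rounds, let
$t^*=\min_{\pi\in\Delta(\mathcal B_l)}\max_{A\in\mathcal A}u(\pi,A)$, so that
$0\le t^*\le t_i$ for all $i$. A minimizer $\pi$ has $u(\pi,\rho_i)\le t^*$, and
so $u(B^*,\rho_i)\le t^*$ for some base $B^*$. For this base, \eqref{eq:key} gives
$t_i-t^*\le(1-\frac1n)(t_{i-1}-t^*)$. If the algorithm does not stop in round
$i\ge1$, then $t_{i-1}>t_i$ are fractions with denominators at most $K$, and
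therefore
\[
K^{-2}\le t_{i-1}-t_i\le t_{i-1}-t^*\le D\exp\bigl(-(i-1)/n\bigr).
\]
It follows that $i\le1+n\ln(DK^2)=O(n^2\log(2nD))$.
\end{proof}

We now apply the algorithm once for each player.

\begin{proposition}\label{prop:game}
A solution of $\Gamma(\mathcal B_l,\mathcal B_f)$ can be computed in polynomial
time.
\end{proposition}

\begin{proof}
With Lemma~\ref{lem:explicit} as the subroutine, Lemma~\ref{lem:search} solves
$\Gamma(\mathcal B_l,\mathcal A)$ for any list $\mathcal A$. Interchanging the
players and replacing $u$ by $D-u$ preserves our assumptions, and it turns a
solution $(\pi,\rho,t)$ into the solution $(\rho,\pi,D-t)$. So
Lemma~\ref{lem:search} also applies to the follower. With the procedure just
obtained as its subroutine, it solves $\Gamma(\mathcal B_l,\mathcal B_f)$.

In total we solve $O(n^4\log^2(2nD))$ matrix games, each with at most $n^3$ rows
and $n^3$ columns. Their entries are always values of $u$, so encoding lengths do
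not grow from round to round.
\end{proof}

\section{The leader's interdiction problem}\label{sec:leader}

Let $d_v=\sum_{e\ni v}w_e$ be the weighted degree of $v$. In our notation, the
surrogate of~\cite{WW26} is
\[
u(S,A)=d(A\setminus S)=\sum_{v\in V}d_v\,(1-\chi^S_v)\,\chi^A_v .
\]
It meets the assumptions of Section~\ref{sec:framework} with $D=\max\{1,d(V)\}$.
The sum $d(T)$ counts each edge that meets $T$ once or twice, and it counts no
other edge. Hence
\begin{equation}\label{eq:two}
w(A\setminus S)\le u(S,A)\le 2\,w(A\setminus S).
\end{equation}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time $2$-approximation algorithm for RMVCI
under arbitrary matroid constraints. The strategy it returns is supported on at
most $n$ sets.
\end{theorem}

\begin{proof}
Compute a solution $(\pi,\rho,t)$ of $\Gamma(\mathcal B_l,\mathcal B_f)$ by
Proposition~\ref{prop:game}, and return $\pi$. Its support has size at most $n$.
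The payoff $u$ is nonincreasing in $S$ and nondecreasing in $A$, and every
independent set lies in a base. So \eqref{eq:eq} holds for all $S\in\mathcal I_l$
and $A\in\mathcal I_f$. Together with \eqref{eq:two}, this shows that every
$\pi'\in\Delta(\mathcal I_l)$ satisfies
\[
\Theta(\pi)\le\max_{A\in\mathcal I_f}u(\pi,A)\le t\le u(\pi',\rho)
\le\max_{A\in\mathcal I_f}u(\pi',A)\le2\,\Theta(\pi').\qedhere
\]
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

The proof rests on inequality~\eqref{eq:key}, which carries the familiar progress
guarantee of one base exchange over to distributions on bases. The graph enters
only through~\eqref{eq:two}. The same algorithm therefore has ratio $k$ on
hypergraphs whose edges have at most $k$ vertices. It also returns a certificate:
the distribution $\rho$ earns expected coverage at least $t/2$ against every
leader strategy.

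Our bound on the number of rounds depends on the encoding length of the weights.
We do not know whether the exchange algorithm always stops after a number of
rounds that is polynomial in $n$ alone. Nor do we know whether the two nested
searches can be merged into one in which both players exchange simultaneously.

\end{document}
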